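# Skepticism without Randomness: The Occupancy Information Ratio in Continuous Control

Claude

*Autonomous unpublished manuscript*

## Abstract

The occupancy information ratio (OIR) of Suttle, Koppel and Liu weighs the average cost of a policy against the entropy of its stationary state distribution. In finite problems its minimizers may have to randomize, and hidden quasiconcavity excludes spurious stationary points. We ask how much randomness the OIR needs in continuous spaces. For a broad class of nonlinear systems, every randomized policy is strictly dominated by a deterministic one. Local search nevertheless needs noise, and for linear-quadratic problems we determine exactly which kind.

A local minimum over linear-Gaussian policies is globally optimal if and only if $\det(A)\det(A+BK)\ge0$. A closed cone of action-noise covariances removes the spurious minima of all systems if and only if it contains every rank-one covariance. Thus diagonal Gaussian policies can be trapped an arbitrarily large factor above the optimum, while one scalar noise source with a learned direction suffices in every dimension. With that source, gradient descent reaches a global optimum from almost every initial point. A variant using negative curvature converges at rate $O(1/t)$, and linearly when $A$ is invertible, with polynomial constants.

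## 1 Introduction

Reinforcement learning (RL) agents usually explore by randomizing their actions. Suttle, Koppel and Liu [13] instead measure exploration by its outcome, the entropy of the long-run state distribution, and minimize cost per unit of this entropy. For finite Markov decision processes (MDPs), they show that this occupancy information ratio has no spurious stationary points, provided the policy parameters map bijectively and regularly onto a convex set of occupancy measures.

In the finite setting, the two kinds of exploration go together. For instance, the optimal occupancy measure in the five-state example of [13] has unequal positive weights, which no deterministic stationary policy produces. But the OIR was designed with continuous spaces in mind. There the state itself is a rich source of variation, and the designer must choose a family of action noises. This suggests the following question:

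> How much randomness does a policy need in order to minimize the OIR, and how much does policy search need in order to find that policy?

The two parts have different answers. Consider $s_{t+1}=\alpha s_t+a_t+w_t$ with unit-variance noise and feedback $a=ks$. The state variance is $1/(1-y^2)$, where $y=\alpha+k$, so $y$ and $-y$ give the same entropy at different costs. To pass from the expensive sign to the cheap one, a deterministic policy must cross $y=0$, where entropy is lowest. Action noise provides a way around this barrier, even though the destination uses no noise. We show that in linear systems of any dimension, one such sign is the only obstruction.

Our contributions are as follows.

- We show that randomization is strictly suboptimal for a class of nonlinear systems (Theorem 1). In linear-quadratic problems, a deterministic linear gain is optimal among all stationary policies (Corollary 1).
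- We give an exact test for global optimality of a local minimum: feedback must not reverse the orientation of the dynamics (Theorem 2). The test is independent of the costs, the disturbance and the noise family.
- We prove that, for invertible dynamics, every local minimum is noiseless in every noise family (Theorem 3). We then characterize the families that have no spurious minima (Theorem 4). There is a unique smallest one, given by a single noise source.
- For that family, we prove global convergence rates and almost-everywhere convergence of gradient descent (Theorems 5 and 6). We assume neither a convex image nor an invertible occupancy map.

Section 2 formulates the problem and Section 3 reviews earlier work. Section 4 treats nonlinear systems. Section 5 develops the tools for linear systems, Section 6 gives an algorithm, and Section 7 contains the main results.

## 2 Problem Formulation

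**Linear-Quadratic MDPs.** States $s\in\mathbb R^n$ and actions $a\in\mathbb R^m$ obey

$$s_{t+1}=As_t+Ba_t+w_t,\qquad c(s,a)=s^\top Qs+a^\top Ra,\tag{1}$$

with independent disturbances $w_t\sim\mathcal N(0,W)$. A stationary policy $\pi$, possibly nonlinear and randomized, is *admissible* if it has an invariant state distribution $d_\pi$ under which $\mathbb E(\|s\|^2+\|a\|^2)<\infty$. Transition densities are positive, so $d_\pi$ is unique and has a density.

**Occupancy Information Ratio.** Let $J(\pi)$ be the stationary expected cost and $H$ the differential entropy. For $\kappa\ge0$, define

$$\rho(\pi)=\frac{J(\pi)}{h(\pi)},\qquad h(\pi)=\kappa+H(d_\pi).$$

Adding an independent random variable cannot lower entropy, so $h(\pi)\ge h_0:=\kappa+H(\mathcal N(0,W))$. We write $\rho^*$ for the infimum over all admissible policies and call a policy *optimal* if it attains $\rho^*$.

**Assumption 1.** The pair $(A,B)$ is stabilizable, $B$ has full column rank, $Q,R,W\succ0$, and $h_0>0$.

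**Linear-Gaussian Policies.** The policy $(K,\Lambda)$ draws $a\sim\mathcal N(Ks,\Lambda)$, where $\Lambda\succeq0$ and $A_K=A+BK$ is stable, meaning that its spectral radius is below one. Its occupancy measure is $\mathcal N(0,\Sigma)$, where

$$\Sigma=A_K\Sigma A_K^\top+B\Lambda B^\top+W.\tag{2}$$

Consequently,

$$J=\operatorname{tr}(Q\Sigma)+\operatorname{tr}\big(R(K\Sigma K^\top+\Lambda)\big),\qquad h=h_0+\tfrac12\log\det(W^{-1}\Sigma).$$

These quantities are real analytic in $(K,\Lambda)$. We will often use Lyapunov's criterion: if $\Sigma\succ0$ and $\Sigma-A_K\Sigma A_K^\top\succ0$, then $A_K$ is stable.

**Definition 1.** A *noise family* is a nonempty closed cone $\mathcal C$ of positive semidefinite $m\times m$ matrices, not necessarily convex. Let $\Pi(\mathcal C)$ be the set of linear-Gaussian policies with $\Lambda\in\mathcal C$. A local minimum of $\rho$ on $\Pi(\mathcal C)$ is *spurious* if it is not optimal.

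Examples are the deterministic family $\{0\}$, the isotropic covariances, the diagonal covariances, the single-source family $\{vv^\top:v\in\mathbb R^m\}$, and the full cone. The cone property says that the overall noise amplitude is learned.

**Remark 1.** For the full cone, the joint covariances of $(s,a)$ form a convex set, as hidden quasiconcavity requires. The joint covariance has rank $n+\operatorname{rank}\Lambda$, so limiting the number of noise sources generally destroys this convexity.

## 3 Related Work

**Hidden Convexity.** Hazan et al. [6] studied the maximization of occupancy entropy. Global guarantees for policy gradient on occupancy objectives were developed in [17, 13, 4] and recently extended to constrained exploration [16]. These arguments pull line segments in a convex occupancy set back to parameter space. Sun and Fazel [12] use convex parameterizations similarly in control. Our restricted noise families do not generally allow this.

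**Policy Search in Linear Systems.** The linear-quadratic regulator is gradient dominated [5]. Zheng and Tang [18] recently excluded spurious minima for full-order linear-quadratic-Gaussian control. In that problem a determinant sign can separate two components of controllers, but the components have identical costs [14]. Regularizing the entropy of the *actions* leads to Gaussian optimal policies with nonzero noise; see [19]. State entropy behaves differently: it favors noiseless policies and creates spurious minima.

**Covariance Control and Transport.** Gains that assign a given covariance are parameterized by orthogonal matrices [7]. Lemma 4 is a version of this classical fact that includes action noise and records the cost. Deterministic optimality is known in finite-horizon covariance steering [2, 10], and Theorem 1 is an application of Brenier's theorem [15]. Those results concern global solutions. Our main results classify local minima.

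**Low-Rank Optimization.** Escaping along a null direction of a matrix factor is an idea from low-rank semidefinite programming [3, 8]. A few extra dimensions can also remove spurious minima over orthogonal groups [11]. We borrow the null-direction device. To our knowledge, the determinant test and the classification of noise families are new.

## 4 Removing the Randomness

The denominator of the OIR depends only on the state distribution. It is therefore natural to look for the cheapest policy that maintains a given distribution. This step does not require linear dynamics.

**Theorem 1.** *Replace $As$ in (1) by $f(s)$, where $f$ is Borel and preimages of Lebesgue null sets are null. For every admissible $\pi$, there is a deterministic admissible policy with the same occupancy measure and no larger cost. Its cost is strictly smaller unless $\pi$ is deterministic $d_\pi$-almost everywhere.*

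The hypothesis holds, for example, if $f$ is $C^1$ with almost everywhere invertible Jacobian.

*Proof.* Choose linear coordinates in which $R=I$ and $Ba=(a,0)$. Under the stationary law of $\pi$, write $f(s)=(x,z)\in\mathbb R^m\times\mathbb R^{n-m}$ and $y=x+a$. The next state is $(y,z)+w$, so $y$ and $x$ have finite second moments. The pair $(x,z)$ has a density, by the hypothesis on $f$.

Brenier's theorem [15, Theorem 9.4] says that two laws with finite second moments, the first having a density, have a unique coupling of least mean squared distance, and that this coupling is given by a map. Apply it to the conditional laws of $x$ and $y$ given $z$. Optimal couplings can be chosen measurably in $z$ [15, Corollary 5.22]. This gives a Borel map $T$ such that $(T(x,z),z)$ has the law of $(y,z)$ and

$$\mathbb E\|T(x,z)-x\|^2\le\mathbb E\|a\|^2.$$

Equality holds only if $y=T(x,z)$ almost surely. The deterministic policy $a=T(x,z)-x$ leaves $d_\pi$ invariant, so it preserves both the entropy and the state cost. ∎

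## 5 Elements of OIR Optimization in Linear Systems

We return to (1) and impose Assumption 1 from now on. Primes denote quantities belonging to a second policy.

**Lemma 1.** *The set of linear-Gaussian policies with $\rho\le\bar\rho$ is compact for every $\bar\rho$.*

*Proof.* Since $\frac12\log x\le\sqrt x$,

$$\lambda_{\min}(Q)\operatorname{tr}\Sigma\le J\le\bar\rho h\le\bar\rho\Big(h_0+\sqrt{n\operatorname{tr}(W^{-1}\Sigma)}\Big).\tag{3}$$

This bounds $\Sigma$, $h$ and $J$. The inequality $J\ge\operatorname{tr}(R(KWK^\top+\Lambda))$ then bounds $K$ and $\Lambda$. Any limit of triples $(K,\Lambda,\Sigma)$ satisfies (2), so its gain is stabilizing. ∎

### 5.1 The Shadow Problem

The entropy gradient in [13] comes from a shadow MDP with reward $-\log d_\pi(s)$. Here that reward is quadratic. Given $(K,\Lambda)$, set $\tilde Q=Q-\frac\rho2\Sigma^{-1}$ and define $P,Y,G$ by

$$P=\tilde Q+K^\top RK+A_K^\top PA_K,\qquad Y=RK+B^\top PA_K,\qquad G=R+B^\top PB.$$

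The matrix $G$ is the curvature of the shadow action-value function in the action. It may be indefinite.

**Lemma 2.** *Let $(K,\Lambda)$ have occupancy measure $d$, and let $\pi'$ be any admissible policy. With $b=a-Ks$,*

$$h'(\rho'-\rho)=\mathbb E'\big[2b^\top Ys+b^\top Gb\big]-\operatorname{tr}(G\Lambda)+\rho\,D_{KL}(d'\|d).\tag{4}$$

*In particular, $(K,\Lambda)$ is optimal if $Y=0$, $\operatorname{tr}(G\Lambda)=0$ and $G\succeq0$.*

*Proof.* We have $-\log d(s)=H(d)+\frac12(s^\top\Sigma^{-1}s-n)$. Hence, up to a constant independent of $\pi'$,

$$J'-\rho h'=\mathbb E'[s^\top\tilde Qs+a^\top Ra]+\rho D_{KL}(d'\|d)+\text{const}.$$

The definitions give the pointwise identity

$$s^\top\tilde Qs+a^\top Ra+(As+Ba)^\top P(As+Ba)-s^\top Ps=2b^\top Ys+b^\top Gb.$$

By stationarity, the last two terms on the left have total expectation $-\operatorname{tr}(PW)$, which is also independent of $\pi'$. Taking $\pi'=(K,\Lambda)$ identifies the overall constant as $-\operatorname{tr}(G\Lambda)$. ∎

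The proof does not use $Q\succ0$. For $\pi'=(K+D,\Lambda')$, the identity reads

$$h'(\rho'-\rho)=2\operatorname{tr}(Y\Sigma'D^\top)+\operatorname{tr}\big(G(D\Sigma'D^\top+\Lambda'-\Lambda)\big)+\rho D_{KL}(d'\|d).\tag{5}$$

If $x_i$ are the eigenvalues of $\Sigma^{-1}\Sigma'$, then

$$D_{KL}(d'\|d)=\tfrac12\sum_i(x_i-1-\log x_i)=\tfrac14\big\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\big\|_F^2+O(\|\Sigma'-\Sigma\|^3).\tag{6}$$

The first-order terms of (5) are the policy gradients

$$\nabla_K\rho=2Y\Sigma/h,\qquad\nabla_\Lambda\rho=G/h.\tag{7}$$

The divergence in (5) can outweigh a negative direction of $G$. This is how spurious minima arise.

### 5.2 Stationary Gains

**Lemma 3.** *Suppose $Y=0$.*

*(a) We have $A=(I+BR^{-1}B^\top P)A_K$ and $\det G\,\det A_K=\det R\,\det A$.*

*(b) If $A$ is invertible and another linear-Gaussian policy has $Y'=0$, $\Sigma'=\Sigma$ and $\rho'=\rho$, then $K'=K$.*

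*Proof.* For (a), substitute $K=-R^{-1}B^\top PA_K$ into $A=A_K-BK$, and use $\det(I+BR^{-1}B^\top P)=\det(I+R^{-1}B^\top PB)$.

For (b), the two policies share $\tilde Q$. The conditions $Y=0$ and $Y'=0$ turn their Lyapunov equations into

$$P=\tilde Q+K^\top RK'+A_K^\top PA_{K'},\qquad P'=\tilde Q+K^\top RK'+A_K^\top P'A_{K'}.$$

Thus $P-P'=A_K^\top(P-P')A_{K'}$. Iterating and using stability gives $P=P'$. It follows that $GK=-B^\top PA=GK'$, and $G$ is invertible by (a). ∎

### 5.3 Moves That Preserve the Occupancy Measure

To expose negative directions of $G$, we use moves for which the divergence vanishes. When $A_K$ is invertible, define

$$M=B^\top(A_K\Sigma A_K^\top)^{-1}B\succ0,\qquad N=M^{-1/2}B^\top A_K^{-\top}\Sigma^{-1},$$

and put $\hat G=M^{-1/2}GM^{-1/2}$ and $\hat\Lambda=M^{1/2}\Lambda M^{1/2}$.

**Lemma 4.** *Suppose $Y=0$ and $A_K$ is invertible. Let $t\le1$ and $O\in\mathbb R^{m\times m}$ satisfy $OO^\top=I+t\hat\Lambda$. Then*

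$$K'=K+M^{-1/2}(O-I)N,\qquad\Lambda'=(1-t)\Lambda$$

*is a stabilizing policy with $\Sigma'=\Sigma$ and*

$$\rho'-\rho=\frac2h\operatorname{tr}\big(\hat G(I-O)\big).\tag{8}$$

*Moreover, $K'=K$ only if $O=I$.*

*Proof.* Let $\hat B=BM^{-1/2}$. Then $N\Sigma N^\top=I$ and $N\Sigma A_K^\top=\hat B^\top$. Expanding gives

$$A_{K'}\Sigma A_{K'}^\top=A_K\Sigma A_K^\top+\hat B(OO^\top-I)\hat B^\top=A_K\Sigma A_K^\top+tB\Lambda B^\top.$$

So $\Sigma$ solves (2) for the new policy, which is therefore stabilizing. By (5),

$$h(\rho'-\rho)=\operatorname{tr}\big(\hat G[(O-I)(O-I)^\top-t\hat\Lambda]\big)=\operatorname{tr}\big(\hat G(2I-O-O^\top)\big).$$

This is (8). The last claim holds because $N$ has full row rank. ∎

In particular, take $t=0$ and let $O$ rotate the plane of orthonormal vectors $x,y$ through an angle $\varphi$. Then

$$\rho'-\rho=\frac2h(1-\cos\varphi)\big(x^\top\hat Gx+y^\top\hat Gy\big).\tag{9}$$

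## 6 Algorithm

A single-source policy takes $a=Ks+v\xi$, where $\xi$ is a fresh standard normal scalar. Write

$$\theta=[K\ \ v],\qquad\Omega=\operatorname{diag}(\Sigma,1),\qquad F=[A_K\ \ Bv],\qquad Z=[Y\ \ Gv].$$

Then $\Sigma=F\Omega F^\top+W$. For $\theta'=\theta+D$, identity (5) becomes

$$h'(\rho'-\rho)=2\operatorname{tr}(Z\Omega'D^\top)+\operatorname{tr}(GD\Omega'D^\top)+\rho D_{KL}(d'\|d).\tag{10}$$

Thus $\nabla_\theta\rho=2Z\Omega/h$, and $Z$ is the natural gradient direction in the sense of [5].

The matrix $F\Omega$ has $n$ rows and $n+1$ columns, so there is always a vector $u$ with

$$F\Omega u=0,\qquad u^\top\Omega u=1.\tag{11}$$

The signal $u^\top(s,\xi)$ is standard normal and independent of the next state. The policy can reuse it as noise in any action direction. This is why one source is enough.

**Algorithm 1: Single-Source OIR Descent.** Given a stabilizing $\theta_0$ and a step size $\eta$, repeat:

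1. Evaluate $Z$ and $G$. Set $e=\|Z\Omega^{1/2}\|_F$ and $\gamma=\max\{0,-\lambda_{\min}(G)\}$.
2. If $e\ge\gamma$, set $\theta\leftarrow\theta-\eta Z$.
3. Otherwise, choose $u$ satisfying (11) and a unit vector $g$ with $Gg=-\gamma g$, signed so that $g^\top Z\Omega u\le0$. Set $\theta\leftarrow\theta+\sqrt{\eta\gamma}\,gu^\top$.

As in the non-asymptotic analysis of [13], we assume exact evaluations.

## 7 Landscape and Convergence Analysis

### 7.1 When Local Optimality Implies Global Optimality

**Theorem 2.** *Let $\mathcal C$ be any noise family, and let $(K,\Lambda)$ be a local minimum of $\rho$ on $\Pi(\mathcal C)$. This policy is optimal if and only if*

$$\det(A)\,\det(A+BK)\ge0.$$

*If the inequality holds, then $G\succeq0$. If it fails, a rank-one change of $K$ preserves the occupancy measure and strictly lowers the cost.*

*Proof.* Varying $K$ and rescaling $\Lambda$, we obtain $Y=0$ and $\operatorname{tr}(G\Lambda)=0$ from (7). By Lemma 2, the policy is optimal whenever $G\succeq0$.

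Suppose first that $A_K$ is singular, so that the determinant condition holds. Choose $u$ with $A_K\Sigma u=0$ and $u^\top\Sigma u=1$. For any $g$, let $K'=K+\tau gu^\top$ and $\Lambda'=\Lambda$. Subtracting the Lyapunov equations gives

$$\Sigma'-\Sigma=A_{K'}(\Sigma'-\Sigma)A_{K'}^\top+\tau^2Bgg^\top B^\top.$$

Hence $\Sigma'-\Sigma=O(\tau^2)$. By (5) and (6), $h'(\rho'-\rho)=\tau^2g^\top Gg+O(\tau^4)$. Local minimality gives $G\succeq0$.

Now suppose that $A_K$ is invertible. By Lemma 3(a), $\det A\det A_K$ has the sign of $\det G$. If $G\succeq0$, the determinant condition holds and the policy is optimal.

Otherwise, $\hat G$ has an eigenvalue $-\beta<0$ with unit eigenvector $x$. Applying (9) with small $\varphi$ shows that every other eigenvalue is at least $\beta$. Thus $\det G<0$, and the determinant condition fails. Apply Lemma 4 with $t=0$ and the reflection $O=I-2xx^\top$. This rank-one change preserves $\Sigma$ and lowers $\rho$ by $4\beta/h$. ∎

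In particular, systems with singular $A$ have no spurious minima in any noise family.

**Corollary 1.** *Some deterministic linear policy $a=K^*s$ is optimal, with $Y^*=0$ and $G^*\succeq0$. If $A$ is invertible, then $G^*\succ0$ and this is the only optimal policy, up to null sets.*

*Proof.* By Lemma 1, $\rho$ has a minimizer on $\Pi(\{0\})$. No change of gain improves it, so Theorem 2 shows that it is optimal and $G^*\succeq0$. If $A$ is invertible, Lemma 3(a) gives $G^*\succ0$. Identity (4) then forces $a=K^*s$ almost surely under any optimal policy. ∎

### 7.2 Which Noise Families Remove Spurious Minima

We first show that noise disappears at local minima as well as global ones.

**Theorem 3.** *If $A$ is invertible, then every local minimum of $\rho$ on $\Pi(\mathcal C)$ has $\Lambda=0$, for every noise family $\mathcal C$.*

*Proof.* We play two moves against each other: rotating the feedback, and exchanging noise for feedback. At a local minimum $Y=0$, so $A_K$ is invertible by Lemma 3(a). The moves of Lemma 4 stay in $\Pi(\mathcal C)$.

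Every sufficiently small such move with $O\ne I$ increases $\rho$ *strictly*. Indeed, if the value were unchanged, the new policy would also be a local minimum. It would have $Y'=0$, $\Sigma'=\Sigma$ and $\rho'=\rho$, with $K'\ne K$. This contradicts Lemma 3(b).

Suppose $\Lambda\ne0$. Let $\ell_1,\dots,\ell_k$ be the positive eigenvalues of $\hat\Lambda$, with orthonormal eigenvectors $x_i$, and put $g_i=x_i^\top\hat Gx_i$. By (9),

$$g_i+g_j>0\qquad(i\ne j).\tag{12}$$

Taking $O=(I+t\hat\Lambda)^{1/2}$ in (8) gives

$$\sum_{i=1}^k g_i\big(1-\sqrt{1+t\ell_i}\big)>0$$

for all small $t\ne0$, of either sign. Therefore the $g_i$ are not all zero, and

$$\sum_i g_i\ell_i=0,\qquad\sum_i g_i\ell_i^2\ge0.\tag{13}$$

It follows that $k\ge2$ and some $g_i$ is negative, say $g_1$. By (12), $g_j>|g_1|$ for $j\ge2$. The equality in (13) now gives $\ell_1>\sum_{j\ge2}\ell_j$. Using that equality once more,

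$$\sum_i g_i\ell_i^2=\sum_{j\ge2}g_j\ell_j(\ell_j-\ell_1)<0,$$

which contradicts (13). ∎

We can now state the classification.

**Theorem 4.** *Fix $m\ge1$, $\kappa\ge0$ and a noise family $\mathcal C$.*

*(a) If $vv^\top\in\mathcal C$ for every $v\in\mathbb R^m$, then no system has a spurious local minimum on $\Pi(\mathcal C)$.*

*(b) Otherwise, for every $L>1$, some system with $n=m+1$ has a local minimum on $\Pi(\mathcal C)$ of value at least $L\rho^*$.*

*Proof.* For (a), Theorem 2 covers singular $A$. If $A$ is invertible, Theorem 3 gives $\Lambda=0$ at any local minimum. Every direction $vv^\top$ is then feasible, so (7) gives $Y=0$ and $G\succeq0$. Lemma 2 proves optimality.

For (b), we build a trap for one actuator and make the others expensive. After an orthogonal change of action coordinates, assume $\operatorname{diag}(1,0,\dots,0)\notin\mathcal C$. Take $W=I$, $Ba=(a,0)$, and

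$$A=\operatorname{diag}\big(1,-\tfrac23,\dots,-\tfrac23\big),\qquad Q=\operatorname{diag}(\varepsilon,q,\dots,q),\qquad R=\operatorname{diag}(1,\Gamma,\dots,\Gamma).$$

Let $\pi_0$ be the deterministic policy with $a_1=-\frac32s_1$ and all other actions zero. It has

$$\Sigma=\operatorname{diag}\big(\tfrac43,\tfrac95,\dots,\tfrac95\big),\qquad h(\pi_0)=h_0+\tfrac12\log\tfrac43+\tfrac m2\log\tfrac95>\tfrac14.$$

Choose $q>0$ so that $3+9qm/5=12h(\pi_0)$. When $\varepsilon=0$, this makes $\rho(\pi_0)=12$.

*Step 1: one actuator.* Set $\varepsilon=0$ and allow only deterministic feedback through the first actuator. At $\pi_0$, the matrix $P$ is diagonal, with

$$P_{11}=\frac{-6\cdot\frac34+\frac94}{1-\frac14}=-3.$$

Hence $Y=0$ and $G=-2$. Perturb the gain by a row vector $\delta$. Linearizing (2), the only nonzero first-order changes in $\Sigma$ are

$$\dot\Sigma_{11}=-\tfrac{16}9\delta_1,\qquad\dot\Sigma_{1j}=\dot\Sigma_{j1}=-\tfrac95\delta_j\quad(j\ge2).$$

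By (5) and (6),

$$h'(\rho'-12)=\big(-\tfrac83+\tfrac{16}3\big)\delta_1^2+\big(-\tfrac{18}5+\tfrac{81}{10}\big)\sum_{j\ge2}\delta_j^2+O(\|\delta\|^3).$$

Both coefficients are positive. Thus $\pi_0$ is a strict local minimum of this restricted problem.

*Step 2: all actuators and all noises in $\mathcal C$.* On $\Pi(\mathcal C)$, write $\rho=\rho_1+\Gamma p+\varepsilon\Sigma_{11}/h$, where

$$\rho_1=\frac1h\,\mathbb E\Big[a_1^2+q\sum_{j\ge2}s_j^2\Big],\qquad p=\frac1h\,\mathbb E\sum_{j\ge2}a_j^2.$$

If $p=0$, only the first row of $K$ can be nonzero, and $\Lambda$ is a multiple of $\operatorname{diag}(1,0,\dots,0)$. This forces $\Lambda=0$. So $\rho_1$ restricted to $\{p=0\}$ is the problem of Step 1.

Choose a small closed ball $U$ about $\pi_0$ in $\Pi(\mathcal C)$ on which $\rho_1\ge11$, and such that $\pi_0$ uniquely minimizes $\rho_1$ on $U\cap\{p=0\}$. The ball is compact because $\mathcal C$ is closed. On the compact part of its bounding sphere where $\rho_1\le12$, the function $p$ is bounded away from zero. We can therefore fix $\Gamma>0$ so that $\rho_1+\Gamma p$ has minimum strictly above $12$ on the sphere.

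For all small $\varepsilon>0$, the value $\rho(\pi_0)=12+O(\varepsilon)$ is below every value on the sphere. Hence $\rho$ has a local minimum inside $U$, with value at least $11$.

*Step 3: the optimum.* The policy $a_1=-\sqrt\varepsilon\,s_1$, with all other actions zero, has $\Sigma_{11}=1/(2\sqrt\varepsilon-\varepsilon)$. As $\varepsilon\to0$, its cost $2\varepsilon\Sigma_{11}+9qm/5$ stays bounded and its entropy tends to infinity. Therefore $\rho^*\to0$, proving (b). ∎

**Remark 2.** For $m\ge2$, part (b) covers isotropic and diagonal Gaussian policies. The trap is independent of how their variances are parameterized: no continuous descent path starting sufficiently near $\pi_0$ can leave $U$, even if it starts with positive variances. The diagonal and single-source families both have $m$ noise parameters, yet only the second is free of spurious minima.

**Remark 3.** Theorems 2, 3 and 4(a) extend to $J/\psi(\Sigma)$ for any positive, concave, $C^2$ function $\psi$, with optimality understood among linear-Gaussian policies. Replace $\frac12\Sigma^{-1}$ by $\nabla\psi(\Sigma)$, and replace the divergence in (5) by $\psi(\Sigma)+\langle\nabla\psi(\Sigma),\Sigma'-\Sigma\rangle-\psi(\Sigma')$. Those proofs use only that this term is nonnegative and $O(\|\Sigma'-\Sigma\|^2)$.

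### 7.3 Non-Asymptotic Convergence Rate

In this subsection we use coordinates in which $W=I$ and $R=I$, keeping $h_0$ fixed. Then $\Omega\succeq I$. Let $C\ge1$ bound each of

$$\|B\|^2,\quad\|\Omega\|,\quad\|\theta\|_F,\quad\|G\|,\quad e,\quad n\rho,\quad h,\quad1/h$$

on the set $\{\rho\le\rho(\theta_0)\}$.

One can take $C$ polynomial in $n$, $\|B\|$, $\|Q\|$, $\|Q^{-1}\|$, $\rho(\theta_0)$, $h_0$ and $1/h_0$. Indeed, (3) bounds $\operatorname{tr}\Sigma$, $h$ and $J$ polynomially, and $\|\theta\|_F^2\le J$. Since $\sum_t\|A_K^t\|_F^2\le\operatorname{tr}\Sigma$ and $Z=\theta+B^\top PF$, we also have

$$\|P\|\le(\|Q\|+\rho/2+J)\operatorname{tr}\Sigma,\qquad e\le\sqrt J+\|B\|\|P\|\sqrt{\operatorname{tr}\Sigma}.$$

**Theorem 5.** *Run Algorithm 1 from any stabilizing $\theta_0$, with $0<\eta\le1/(576C^3)$. Every iterate is stabilizing, and for $t\ge1$,*

$$\rho(\theta_t)-\rho^*\le\frac{192C^9}{\eta t}.$$

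*If $A$ is invertible and $\mu=\min\{1,1/(\sqrt C\|A^{-1}\|)\}$, then*

$$\rho(\theta_t)-\rho^*\le\Big(1-\frac{\eta\mu}{48C^8}\Big)^t\big(\rho(\theta_0)-\rho^*\big).$$

*Proof.* We use (10) twice, first to bound the progress of a step and then to bound the optimality gap.

*Stability.* For a step $\theta'=\theta+D$, put $X=F'\Omega F'^\top-F\Omega F^\top$ and $\varepsilon=\|X\|$. Then

$$\Sigma=A_{K'}\Sigma A_{K'}^\top+Bv'v'^\top B^\top+I-X.$$

If $\varepsilon\le1/2$, this proves that $A_{K'}$ is stable. Comparing with the Lyapunov equation for $\Sigma'$ gives $(1-\varepsilon)\Sigma'\preceq\Sigma\preceq(1+\varepsilon)\Sigma'$. Together with $x-1-\log x\le x(1-1/x)^2$, this yields

$$\Omega'\succeq\tfrac23\Omega,\qquad\|\Omega^{-1/2}(\Omega'-\Omega)\Omega^{-1/2}\|\le2\varepsilon,\qquad\rho D_{KL}(d'\|d)\le C\varepsilon^2.\tag{14}$$

*Gradient step.* Here $D=-\eta Z$. Since $\|F\Omega^{1/2}\|\le\sqrt C$,

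$$\varepsilon\le2\eta Ce+\eta^2Ce^2\le3\eta Ce\le\tfrac12.$$

By (10) and (14),

$$h'(\rho'-\rho)\le-(2\eta-\eta^2C)\tfrac23e^2+9\eta^2C^3e^2\le-\tfrac13\eta e^2.$$

*Curvature step.* Here $e<\gamma$ and $D=\tau gu^\top$, where $\tau=\sqrt{\eta\gamma}\le1/(24C)$. By (11), $X=\tau^2Bgg^\top B^\top$, so $\varepsilon\le C\eta\gamma\le1/2$. The choice of sign and (14) bound the first term of (10) by

$$2\tau g^\top Z(\Omega'-\Omega)u\le4\tau e\varepsilon\le\tfrac16\eta\gamma^2.$$

The second term is at most $-\frac23\eta\gamma^2$. The third is at most $C^3\eta^2\gamma^2\le\frac16\eta\gamma^2$. Thus $h'(\rho'-\rho)\le-\frac13\eta\gamma^2$.

In both cases the next iterate remains in the sublevel set, so $h'\le C$. With $\omega=\max\{e,\gamma\}$, we obtain

$$\rho-\rho'\ge\frac{\eta\omega^2}{3C}.\tag{15}$$

*Optimality gap.* Let $\theta^*=[K^*\ \ 0]$, $\Delta=\rho-\rho^*$ and $r=\|\theta-\theta^*\|_F\le2C$. Apply (10) with $\theta'=\theta^*$ and discard the nonnegative divergence. This gives $h^*\Delta\le C(2er+\gamma r^2)$, and hence

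$$\Delta\le4C^3\omega r\le8C^4\omega.\tag{16}$$

By (15), $\Delta'\le\Delta-\eta\Delta^2/(192C^9)$. While the gap is positive, its reciprocal therefore grows by at least $\eta/(192C^9)$ per step. This proves the first bound.

*Linear rate.* Suppose $A$ is invertible. Every eigenvalue of $G^*=I+B^\top P^*B$ other than $1$ is an eigenvalue of $I+BB^\top P^*$. By Lemma 3(a), the latter matrix equals $AA_{K^*}^{-1}$. Its inverse has norm at most $\sqrt C\|A^{-1}\|$, because $A_{K^*}A_{K^*}^\top\preceq\Sigma^*$. Since $G^*\succ0$, we conclude that $G^*\succeq\mu I$.

Now apply (10) with base point $\theta^*$, where $Z^*=0$. This gives $h\Delta\ge\mu r^2$. Squaring the first inequality of (16) then yields $\omega^2\ge\mu\Delta/(16C^7)$. Substitution in (15) proves the second bound. ∎

### 7.4 Convergence of Gradient Descent

The curvature step is unnecessary for asymptotic convergence.

**Theorem 6.** *For every $\bar\rho>\rho^*$ there is $\eta_0>0$ with the following property. For each $0<\eta<\eta_0$, the single-source iteration $\theta_{t+1}=\theta_t-\eta\nabla_\theta\rho(\theta_t)$ converges to an optimal policy from Lebesgue-almost every $\theta_0$ with $\rho(\theta_0)<\bar\rho$. If $A$ is invertible, the limit is $[K^*\ \ 0]$.*

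*Proof.* At a stationary point, $Y=0$ and $Gv=0$. If the point is not optimal, Lemma 2 gives a vector $g$ with $g^\top Gg<0$. Take $u$ from (11). Along $D=\tau gu^\top$ we have $\Sigma'-\Sigma=O(\tau^2)$, so (10) gives

$$h'(\rho'-\rho)=\tau^2g^\top Gg+O(\tau^4).$$

Thus the Hessian has a negative eigenvalue at every nonoptimal stationary point.

By Lemma 1, the gradient and Hessian are bounded on a neighborhood of $\{\rho\le\bar\rho\}$. For small $\eta$, the update therefore maps the open set $\{\rho<\bar\rho\}$ into itself, has nonsingular Jacobian, and lowers $\rho$ by at least $\frac\eta2\|\nabla\rho\|^2$.

We use two standard results. A gradient sequence with this sufficient decrease, confined to a compact subset of the domain of a real analytic function, converges to a stationary point [1]. For a $C^1$ self-map with nonsingular Jacobian, the initial points that converge to fixed points having a Jacobian eigenvalue of modulus greater than one form a null set [9]. Every nonoptimal stationary point is such a fixed point, which proves the first claim. The second follows from Corollary 1. ∎

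## 8 Conclusion

In linear-quadratic control, an OIR-optimal policy needs no random actions. Local search uses noise to change one sign, the orientation of the closed loop. A noise family permits this in all systems exactly when it can concentrate its noise in every single direction. One learned source does so, while independent noise on each actuator does not.

Our landscape results concern linear-Gaussian policies, and our rates assume exact policy evaluation. Sample complexity with learned critics, partial observation, and the landscapes of nonlinear policy classes are left open.

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 2005.

[2] I. M. Balci and E. Bakolas. Exact SDP formulation for discrete-time covariance steering with Wasserstein terminal cost. arXiv preprint, 2022.

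[3] S. Burer and R. D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Mathematical Programming*, 2003.

[4] I. Fatkhullin, N. He, and Y. Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108.

[5] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*, 2018.

[6] E. Hazan, S. Kakade, K. Singh, and A. Van Soest. Provably efficient maximum entropy exploration. *ICML*, 2019.

[7] C. Hsieh and R. E. Skelton. All covariance controllers for linear discrete-time systems. *IEEE Transactions on Automatic Control*, 1990.

[8] M. Journée, F. Bach, P.-A. Absil, and R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM Journal on Optimization*, 2010.

[9] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 2019.

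[10] F. Liu, G. Rapakoulias, and P. Tsiotras. Optimal covariance steering for discrete-time linear stochastic systems. arXiv preprint, 2022.

[11] A. D. McRae and N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. *SIAM Journal on Optimization*, 2024.

[12] Y. Sun and M. Fazel. Learning optimal controllers by policy gradient: Global optimality via convex parameterization. *IEEE Conference on Decision and Control*, 2021.

[13] W. A. Suttle, A. Koppel, and J. Liu. Occupancy information ratio: Infinite-horizon, information-directed, parameterized policy search. arXiv:2201.08832.

[14] Y. Tang, Y. Zheng, and N. Li. Analysis of the optimization landscape of linear quadratic Gaussian (LQG) control. *Mathematical Programming*, 2023.

[15] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[16] F. Wolf, I. Fatkhullin, and N. He. Global optimality for constrained exploration via penalty regularization. arXiv:2604.28144.

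[17] J. Zhang, A. Koppel, A. S. Bedi, C. Szepesvári, and M. Wang. Variational policy gradient method for reinforcement learning with general utilities. *NeurIPS*, 2020.

[18] Y. Zheng and Y. Tang. No spurious local minima in full-order linear quadratic Gaussian control. arXiv:2609.32875.

[19] Z. Zhu, R. Gao, and S. Li. Wasserstein policy gradient for entropy-regularized linear-quadratic control. arXiv:2608.07433.
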